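# Sharp adaptation for inverse problems with partially ordered coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multivariate inverse problem the coefficients carry a natural partial order, but the order in which they should be shrunk depends on the unknown smoothness class. We ask when this order can be learned at no cost. For any partial order along which the singular values decrease, we introduce an isoperimetric constant $h$. It governs the best leading constant $\Pi$ in the oracle inequality over all monotone weights: $\Pi=1$ if and only if $h=0$, $\Pi<\infty$ if and only if $h<\infty$, and $\Pi\sim 2h$ as $h\to\infty$. An estimator that is asymptotically minimax on every monotone ellipsoid exists exactly when $h=0$. The upper bounds are attained by a penalized Stein rule whose blocks come from isotonic regression. The criterion holds in tomography and for functions of infinitely many ranked variables, and it fails on wavelet trees.

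*Mathematics Subject Classification:* 62G05, 62G20, 06A07

*Key words:* Statistical inverse problems – Oracle inequalities – Exact minimax constants – Partial orders – Isoperimetry – Tomography

## 1. Introduction

Suppose that an element $f$ of a Hilbert space is observed through $Y=Af+\varepsilon\xi$, where $A$ is a known linear operator and $\xi$ is Gaussian white noise. In the singular bases of $A$ the data become

$$y_x=b_x\theta_x+\varepsilon\xi_x,\qquad x\in\Gamma. \tag{1.1}$$

Here $\Gamma$ is a countable set, $b_x>0$ are the singular values, $\theta\in\ell_2(\Gamma)$ is the vector of coefficients of $f$, and the $\xi_x$ are independent standard normal variables.

For $\Gamma=\{1,2,\dots\}$ and polynomially decreasing $b_x$, Cavalier and Tsybakov (2002) construct a blockwise Stein estimator that mimics the best linear estimator with non-increasing weights. It therefore attains Pinsker's constant on a wide scale of ellipsoids.

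In their tomography example the indices are pairs $(j,k)$, which they enumerate by increasing $(j+1)(k+1)$. This enumeration is taken from the smoothness classes under study. Isotropic classes would require the enumeration by $j+k$, and the two disagree already on $(4,0)$ and $(2,1)$. What the classes share is the coordinatewise partial order. This suggests a question: *for which partial orders and which singular values can one adapt sharply without being told the enumeration?*

We answer it by a geometric criterion. Every finite set of indices that is closed downwards must have a negligible boundary, in a weighted sense defined in Section 2. This is a condition of Følner type. The associated constant also decides whether adaptation is possible up to a constant factor, and it gives the asymptotically exact value of that factor when the factor is large.

Sharp adaptation along a total order goes back to Efroimovich and Pinsker (1984) and Golubev (1990). Beran and Dümbgen (1998) compute monotone weights by isotonic regression. For inverse problems, Cavalier and Golubev (2006), Golubev (2010) and Li and Werner (2023) obtain refined oracle inequalities within totally ordered families of filters. Cavalier, Golubev, Picard and Tsybakov (2002) treat finite families, and thereby parametric scales of anisotropic ellipsoids.

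The closest work on partial orders is that of Beran and Dümbgen (2010), who study weights monotone in two indices. They consider a finite array with equal variances, and their error bound depends on the size of the array. Model selection gives constant-factor inequalities for trees and other families of controlled cardinality [Donoho (1997), Birgé and Massart (2001)]. Antichains are known to yield lower bounds in isotonic regression [Han, Wang, Chatterjee and Samworth (2019)], where the signal itself is monotone. Here the signal is arbitrary. To our knowledge, the partial orders that admit sharp adaptation have not been characterized before, even for $b_x\equiv1$.

## 2. Monotone oracles and boundaries in sequence space

The following conditions are assumed throughout.

**(A1)** *The set $\Gamma$ is countably infinite and partially ordered, and ${\downarrow}x=\{z:z\le x\}$ is finite for every $x$.*

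**(A2)** *The $b_x$ are bounded, and $b_z\ge b_x$ whenever $z\le x$.*

Put $\bar y_x=y_x/b_x$, $v_x=b_x^{-2}$ and $V(E)=\sum_{x\in E}v_x$. Let $\Lambda$ be the set of weights $\lambda:\Gamma\to[0,1]$ such that $\lambda_z\ge\lambda_x$ for $z\le x$. The risk of the linear estimator $(\lambda_x\bar y_x)$ and the risk of the *monotone oracle* are

$$R_\varepsilon(\lambda,\theta)=\sum_x\big\{(1-\lambda_x)^2\theta_x^2+\varepsilon^2v_x\lambda_x^2\big\},\qquad R_\varepsilon(\theta)=\inf_{\lambda\in\Lambda}R_\varepsilon(\lambda,\theta).$$

By truncation, the infimum may be restricted to finitely supported weights.

The *price of adaptation* $\Pi\in[1,\infty]$ is the infimum of all $L\ge1$ for which there exist an estimator $\hat\theta$ and a constant $K$ such that

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le L\,R_\varepsilon(\theta)+K\varepsilon^2\qquad\text{for all }\theta\in\ell_2. \tag{2.1}$$

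By scaling, the attainable pairs $(L,K)$ do not depend on $\varepsilon$.

An ellipsoid $\Theta(a,Q)=\{\theta:\sum a_x^2\theta_x^2\le Q\}$, with $Q>0$, is called *monotone* if $0\le a_z\le a_x$ for $z\le x$ and all the sets $\{a_x<d\}$ are finite. Denote its minimax risk by $r_\varepsilon(\Theta)$ and its linear minimax risk by $r^{\rm lin}_\varepsilon(\Theta)$. We use Pinsker's (1980) theorem in the form given by Cavalier and Tsybakov (2002, Theorem 1).

**Theorem 1 (Pinsker).** *Let $w_\varepsilon$ solve $\varepsilon^2\sum v_xa_x(1-wa_x)_+=wQ$. The weights $(1-w_\varepsilon a_x)_+$ are linear minimax on $\Theta(a,Q)$, and $r_\varepsilon^{\rm lin}(\Theta)=\varepsilon^2\sum v_x(1-w_\varepsilon a_x)_+$. If*

$$\max_{a_x<d}v_x=o\big(V(\{a_x<d\})\big),\qquad d\to\infty, \tag{2.2}$$

*then $r_\varepsilon(\Theta)\sim r_\varepsilon^{\rm lin}(\Theta)$ as $\varepsilon\to0$.*

A *down-set* will always mean a finite, possibly empty, set $D$ such that ${\downarrow}x\subset D$ for all $x\in D$. For $x\notin D$ define

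$$k_D(x)=\frac{V({\downarrow}x\setminus D)}{v_x}\ge1 .$$

This is the variance that must be added to $D$ in order to reach $x$, in units of the variance at $x$. For $t>0$ the *weighted boundary* of $D$ is

$$B_t(D)=\sum_{x\notin D}v_x\,e^{-t\,k_D(x)} .$$

Finally, set

$$K_t=\sup_D\{B_t(D)-tV(D)\},\qquad h=\inf\{t>0:K_t<\infty\}, \tag{2.3}$$

with $\inf\emptyset=\infty$. Since $B_{t+s}\le e^{-s}B_t$ for $s\ge0$, we have $K_t<\infty$ for all $t>h$.

For a total order, $B_t(\emptyset)$ has the form of the sum in condition (A1) of Cavalier and Tsybakov (2002). Definition (2.3) controls this sum as seen from every down-set.

Let $S$ be a finite antichain and let ${\downarrow}S$ be the down-set it generates. Every $x\in S$ has $k_{{\downarrow}S\setminus S}(x)=1$, so

$$e^{-t}V(S)\le B_t({\downarrow}S\setminus S)\le tV({\downarrow}S)+K_t. \tag{2.4}$$

Thus $h=0$ implies the following Følner condition.

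**(F)** *For every $\delta>0$ there is $C_\delta$ such that $V(S)\le\delta V({\downarrow}S)+C_\delta$ for all finite antichains $S$.*

## 3. The estimator and oracle inequalities

Fix a bounded family of penalty factors $\tau_x\ge1$. Define $\tilde\theta_x=\hat\lambda_x\bar y_x$, where

$$\hat\lambda_x=\Bigg(1-\inf_{D\ni x}\ \max_{D'\subset D,\ x\notin D'}\ \frac{\varepsilon^2\sum_{z\in D\setminus D'}\tau_zv_z}{\sum_{z\in D\setminus D'}\bar y_z^2}\Bigg)_+ \tag{3.1}$$

and $D,D'$ are down-sets.

On a finite truncation of $\Gamma$, these weights are computed by one weighted isotonic regression. They form a penalized blockwise Stein rule whose blocks are the level sets of that regression. For $\tau\equiv1$ and equal variances this is the method of Beran and Dümbgen (1998, 2010). It can also be viewed as a nonnegative garrote with order constraints, cf. Yuan, Joseph and Zou (2009).

Put

$$\kappa(t)=\min_{s\ge0}\,(t+s+2te^{-s})=\begin{cases}3t,&t\le1/2,\\ t+1+\log 2t,&t\ge1/2.\end{cases}$$

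**Proposition 1.** *Let $t>h$ and $\theta\in\ell_2$.*

*(i) If $u=\sqrt{3t}<1$ and $\tau_x\equiv(1+u)/(1-u)$, then*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\frac{(1+u)^2}{(1-u)^3}R_\varepsilon(\theta)+\frac{4K_t}{u(1-u)}\,\varepsilon^2 .$$

*(ii) If $\tau_x\equiv\tau=(1+\sqrt{2\kappa(t)})^2$, then*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\big\{1+(1+\sqrt\tau)^2\big\}R_\varepsilon(\theta)+\frac{4\tau K_t}{\tau-1}\,\varepsilon^2 .$$

When $h=0$, a single choice of penalty gives all leading constants above one.

**Proposition 2.** *If $h=0$, there are factors $\tau_x\in(1,3]$, independent of $\varepsilon$, with the following property. For every $\delta>0$ there is $C_\delta$ such that*

$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+\delta)R_\varepsilon(\theta)+C_\delta\varepsilon^2\qquad\text{for all }\theta\in\ell_2,\ \varepsilon>0.$$

Conversely, every oracle inequality implies an isoperimetric inequality.

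**Proposition 3.** *Suppose that some estimator satisfies (2.1).*

*(i) If $1<L\le2$, then $h\le6(L-1)^{1/3}$.*

*(ii) If $L\ge6$, then $h\le L/2+\sqrt{2L\log(2L+2)}+3$.*

The propositions are proved in Section 6. Together they give the main result.

**Theorem 2.** *Under (A1) and (A2):*

*(i) $\Pi=1$ if and only if $h=0$, and $\Pi<\infty$ if and only if $h<\infty$.*

*(ii) If $h<1/3$, then*

$$1+(h/6)^3\le\Pi\le\frac{(1+\sqrt{3h})^2}{(1-\sqrt{3h})^3}.$$

*(iii) If $2\le h<\infty$, then $|\Pi-2h|\le C\sqrt{h\log h}$, where $C$ is an absolute constant.*

*Proof.* Proposition 3 shows that $\Pi\ge1+\min\{1,(h/6)^3\}$, and that $\Pi<\infty$ implies $h<\infty$. Proposition 1, with $t\downarrow h$, gives the other assertions of (i) and (ii).

For $h\ge2$, Proposition 1 also gives $\Pi\le1+(2+\sqrt{2\kappa(h)})^2\le2h+C\sqrt h$. For the lower bound in (iii) we may assume $\Pi<2h$. Let $L$ decrease to $\max(\Pi,6)\le3h$ in Proposition 3(ii). □

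**Remark 1.** The penalty cannot be dropped. Remark 4 of Cavalier and Tsybakov (2002) suggests that the unpenalized monotone rule satisfies an inequality like their Corollary 3. Take $v_k\asymp k^{2\beta}$ with $\beta>0$, and use $\tau\equiv1$ on $\{1,\dots,N\}$. We show in Section 6 that the risk at $\theta=0$ is at least $c\varepsilon^2N^{2\beta}$ for large $N$. With their choice $N\gtrsim\varepsilon^{-2/(2\beta+1)}$ this is at least of order $\varepsilon^{2/(2\beta+1)}$, while the oracle risk is zero. So a remainder of order $\varepsilon^2$ times a power of $\log(1/\varepsilon)$ is impossible. By Proposition 2 and Theorem 4 below, the suggestion is correct for the penalized rule when $b_k=k^{-\beta}$.

**Remark 2.** Theorem 2(iii) is a counterpart, for general partial orders, of the factor $2\log n$ of Donoho and Johnstone (1994). We do not determine $\Pi$ exactly when $0<h<\infty$, and we do not claim that the exponents in (ii) are optimal.

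## 4. Sharp adaptation on ellipsoids

**Theorem 3.** *(i) If $h=0$, the estimator of Proposition 2 satisfies*

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2=(1+o(1))\,r_\varepsilon(\Theta),\qquad\varepsilon\to0,$$

*for every monotone ellipsoid $\Theta$.*

*(ii) If $1<L<\Pi$, then for every family of estimators $\hat\theta_\varepsilon$ there is a monotone ellipsoid $\Theta$, not depending on $\varepsilon$, such that*

$$\limsup_{\varepsilon\to0}\ \sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta_\varepsilon-\theta\|^2\big/r^{\rm lin}_\varepsilon(\Theta)\ge L .$$

*Hence an estimator that is asymptotically minimax on every monotone ellipsoid exists if and only if $h=0$.*

*Proof.* (i) Pinsker's weights belong to $\Lambda$, so $R_\varepsilon(\theta)\le r_\varepsilon^{\rm lin}(\Theta)$ on $\Theta$. Since $w_\varepsilon\to0$ and $V(\Gamma)=\infty$, we have $r_\varepsilon^{\rm lin}(\Theta)/\varepsilon^2\to\infty$. The set $\{a_x<d\}$ is a down-set, and by (A2) its largest $v_x$ is attained at a maximal element. Thus (F) implies (2.2). Apply Proposition 2 and Theorem 1.

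(ii) Fix $L'\in(L,\Pi)$. We construct inductively down-sets $F_n$, with $F_0=\emptyset$, and numbers $\beta_n\in(0,1]$.

Apply Lemma 3 of the Appendix with the constants $L'$ and $L'(V(F_{n-1})+1)$. It gives a finite set $\Xi_n$ of finitely supported vectors. Choose $\varepsilon_n<1/n$ so small that $\rho_n=\varepsilon_n^2(1+\max_{\Xi_n}\|\theta\|^2)$ satisfies

$$\rho_n\le L/L',\qquad \rho_n\sum_{i<n}\beta_i^{-1}\le1-L/L'.$$

By scaling, there is $\theta^n\in\varepsilon_n\Xi_n$ at which the risk of $\hat\theta_{\varepsilon_n}$ exceeds $L'\{R_{\varepsilon_n}(\theta^n)+\varepsilon_n^2(V(F_{n-1})+1)\}$. Take finitely supported weights within $\varepsilon_n^2/2$ of the oracle risk and raise them to $1$ on $F_{n-1}$. The resulting $\lambda^n\in\Lambda$ satisfies

$$\mathbf E_{\theta^n}\|\hat\theta_{\varepsilon_n}-\theta^n\|^2>L'\{R_{\varepsilon_n}(\lambda^n,\theta^n)+\varepsilon_n^2/2\}. \tag{4.1}$$

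Put $\beta_n=(L'/L)\{\sum_x(1-\lambda^n_x)^2(\theta^n_x)^2+\varepsilon_n^2/2\}\le1$. Let $F_n$ be a down-set containing $F_{n-1}$, the supports of $\theta^n$ and $\lambda^n$, and the $n$th element in a fixed enumeration of $\Gamma$.

Now define $a_x^2=\sum_i(1-\lambda_x^i)^2/\beta_i$. For each $x$ the sum has finitely many non-zero terms, and $a_x^2\ge n$ outside $F_n$. So $\Theta=\Theta(a,1)$ is a monotone ellipsoid.

In $\sum_xa_x^2(\theta_x^n)^2$ the terms with $i>n$ vanish. The term $i=n$ contributes at most $L/L'$, and the terms $i<n$ contribute at most $1-L/L'$. Hence $\theta^n\in\Theta$. On the other hand, the weights $\lambda^n$ give

$$r_{\varepsilon_n}^{\rm lin}(\Theta)\le\beta_n+\varepsilon_n^2\sum_xv_x(\lambda_x^n)^2\le\frac{L'}{L}\{R_{\varepsilon_n}(\lambda^n,\theta^n)+\varepsilon_n^2/2\}.$$

Comparison with (4.1) proves (ii). The last assertion follows from Theorem 2(i) and $r_\varepsilon\le r_\varepsilon^{\rm lin}$. □

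## 5. Examples

Let $\partial D$ be the set of minimal elements of $\Gamma\setminus D$. Every finite $S\subset\partial D$ is an antichain with ${\downarrow}S\subset D\cup S$. Therefore (F) implies that for every $\delta>0$ there is $C_\delta$ such that

$$V(\partial D)\le\delta\,(V(D)+C_\delta)\qquad\text{for all down-sets }D. \tag{5.1}$$

### 5.1. Multivariate problems and tomography

Let $\Gamma=\{0,1,\dots\}^d$ with the coordinatewise order and unit vectors $\mathbf e_i$. In addition to (A2), assume the following.

**(B)** *There is a sequence $\omega(n)=o(n^{-1/2})$ such that $\log(v_{x+\mathbf e_i}/v_x)\le\omega(x_i)$ for all $x$ and $i$.*

With $|x|=\sum x_i$, this covers $v_x=(1+|x|)^{2\beta}$, $v_x=\prod_i(1+x_i)^{2\beta_i}$, and $v_x=\exp(|x|^r)$ for $r<1/2$.

**Theorem 4.** *Under (B), $h=0$.*

*Proof.* Summing (B) along a path from $z$ to $x\ge z$ gives, for every $\eta>0$,

$$v_x\le C_\eta v_z\exp\Big(\eta\sum_i(\sqrt{x_i}-\sqrt{z_i})\Big). \tag{5.2}$$

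In particular there is $c_0>0$ such that $v_{x-j\mathbf e_i}\ge c_0v_x$ for $0\le j\le\sqrt{x_i}$.

Let $S$ be a finite antichain. To each $z\in S$ attach the segment $\{z-j\mathbf e_i:0\le j\le\sqrt{z_i}\}$, where $z_i=\|z\|_\infty$. Segments with the same direction are disjoint, because a line parallel to an axis meets $S$ at most once. Hence

$$c_0\sum_{z\in S}v_z\|z\|_\infty^{1/2}\le d\,V({\downarrow}S),$$

which implies (F).

Next, let $x\notin D$. Choose $z\in\partial D$ with $z\le x$, and choose $i$ with $x_i-z_i=m=\|x-z\|_\infty$. The points $x-j\mathbf e_i$, $0\le j\le\sqrt m$, lie above $z$ and so outside $D$. Thus $k_D(x)\ge c_0\sqrt m$. Using (5.2) with $\eta=tc_0/(2d)$, we obtain

$$B_t(D)\le C_\eta V(\partial D)\sum_{m\ge0}(m+1)^d\,e^{-tc_0\sqrt m/2}.$$

By (5.1), $K_t<\infty$ for every $t>0$. □

Condition (B) cannot be relaxed to $\omega(n)=O(n^{-1/2})$. Indeed, for $v_x=\exp(|x|^{1/2})$ we have $k_\emptyset(n\mathbf e_1)\le C\sqrt n$, so $B_t(\emptyset)=\infty$ for $t<1/C$.

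The Radon transform on the disk has singular values proportional to $(j+k+1)^{-1/2}$, $j,k\ge0$ [Johnstone and Silverman (1990)]. Theorems 3 and 4 give the following.

**Corollary 1.** *In the tomography model of Cavalier and Tsybakov (2002, Section 5.2), one estimator of the form (3.1) is asymptotically minimax on every ellipsoid whose coefficients $a_{jk}\to\infty$ are non-decreasing in $j$ and in $k$.*

This covers at once the classes $a_{jk}=(j+1)^\alpha(k+1)^\alpha$ of that paper, the isotropic classes $a_{jk}=(j+k+1)^\alpha$, analytic classes, and classes with no parametric description.

### 5.2. Functions of infinitely many variables

For direct observations the criterion is purely combinatorial.

**Lemma 1.** *If $v_x\equiv1$, then $h=0$ if and only if (F) holds.*

*Proof.* Necessity follows from (2.4). Assume (F), and put $D^0=D$ and $D^{j+1}=D^j\cup\partial D^j$. These sets exhaust $\Gamma$. For $j\ge1$, each element of $\partial D^j$ lies above an element of $\partial D^{j-1}$. Hence $k_D\ge j+1$ on $\partial D^j$.

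By (5.1), $|\partial D^j|\le\delta(1+\delta)^j(|D|+C_\delta)$. For small enough $\delta$,

$$B_t(D)\le\frac{\delta\,(|D|+C_\delta)}{e^t-1-\delta}\le t(|D|+C_\delta).\qquad\square$$

A tensor basis in infinitely many variables is indexed by the finitely supported sequences $x=(x_1,x_2,\dots)$ of non-negative integers. For the coordinatewise order, $\partial\{0\}$ is infinite. So $h=\infty$, and no inequality (2.1) holds.

Suppose now that the variables are ranked by importance. Consider the order generated by two upward moves: raising $x_1$ by one, and transferring one unit from $x_j$ to $x_{j+1}$. The monotone ellipsoids then include all those with

$$a_x=g\Big(\sum_jw_jx_j\Big),\qquad 0<w_1\le w_2\le\dots\to\infty,$$

where $g\ge0$ is non-decreasing and unbounded. Identify $x$ with the partition having $x_j$ parts equal to $j$. The order becomes inclusion of Young diagrams, that is, Young's lattice.

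**Theorem 5.** *For Young's lattice with $v_x\equiv1$ we have $h=0$. In particular, sharp adaptation to the whole sequence $(w_j)$ and to the function $g$ is possible.*

*Proof.* We check (F). Let $S$ be a finite antichain, let $D={\downarrow}S$, and fix an integer $N\ge2$. A diagram with $r$ removable boxes has $r+1$ addable boxes. We split $S$ according to the size of $r$.

*Diagrams with $r\ge4N^2$.* Colour the boxes as on a chessboard, and fix a colour $c$. Group together the diagrams that have the same boxes of the other colour. Boxes of colour $c$ are never adjacent, so each group is a Boolean cube. A diagram with $r_c$ removable and $s_c$ addable boxes of colour $c$ has rank $r_c$ in a cube of dimension $n=r_c+s_c$.

As in Lubell (1966), draw a uniform maximal chain $X_0\subset\dots\subset X_n$ in a cube $\mathcal Q$. It meets $S$ at most once. It passes through $z\in S\cap\mathcal Q$ with probability $\binom n{r_c(z)}^{-1}$, and then $X_k\in D$ for all $k\le r_c(z)$. Therefore

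$$|D\cap\mathcal Q|=\sum_k\binom nk\mathbf P(X_k\in D)\ge\sum_{z\in S\cap\mathcal Q}\ \sum_{k\le r_c(z)}\binom nk\Big/\binom n{r_c(z)}. \tag{5.3}$$

Call $c$ good for $z$ if $r_c-N\ge(1-1/N)(s_c+N)$. In that case, for $1\le j\le N$,

$$\binom n{r_c-j}\Big/\binom n{r_c}\ge\Big(\frac{r_c-N}{s_c+N}\Big)^j\ge\frac14 .$$

Summing (5.3) over the cubes shows that $c$ is good for at most $4|D|/N$ elements of $S$. If neither colour is good, adding the two reverse inequalities gives $r<4N^2$. Hence at most $8|D|/N$ elements of $S$ have $r\ge4N^2$.

*Diagrams with $r<m=4N^2$.* Put $M=2(m+1)N$. All but finitely many such diagrams have a row or column from whose end $M$ boxes can be removed. Removing $1,\dots,M$ of them produces $M$ elements of $D$, each with at most $m+1$ addable boxes.

Given one of these elements, the original diagram is recovered by choosing an addable box and extending its row or column. For each choice of box and direction the candidates form a chain, so at most one belongs to $S$. Thus, apart from the finitely many exceptions, at most $2(m+1)|D|/M=|D|/N$ elements of $S$ have $r<m$.

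Altogether $|S|\le9|D|/N+C_N$. Apply Lemma 1. □

### 5.3. Wavelet trees

Let $\Gamma$ be the rooted $q$-ary tree, $q\ge2$, with each vertex above its ancestors. Let $v_x=q^{2\beta j}$ on level $j$.

If $\beta=0$, then $B_t(D)=\{(q-1)|D|+1\}/(e^t-q)$ for $e^t>q$, and $B_t(D)=\infty$ otherwise. So $h$ is the positive solution of $h(e^h-q)=q-1$. By Theorem 2,

$$1<\Pi<\infty,\qquad \Pi\sim2\log q\quad(q\to\infty).$$

The tree oracle can be mimicked up to a constant factor, but no estimator mimics it sharply.

If $\beta>0$, then $k_\emptyset(x)\le(1-q^{-2\beta})^{-1}$ for all $x$. Hence $B_t(\emptyset)=\infty$ for every $t$, and $\Pi=\infty$. By contrast, the oracle that is constant on each level can be mimicked sharply [Cavalier and Tsybakov (2002), Remark 1].

## 6. Proofs

We take $\varepsilon=1$ and write $R=R_1(\theta)$ and $e_x=\sqrt{v_x}\,\xi_x$, so that $\bar y=\theta+e$.

**Reduction to a finite set.** Restrict the infimum in (3.1) to subsets of a down-set $F$. As $F\uparrow\Gamma$, the resulting weights increase to $\hat\lambda$. By Fatou's lemma it suffices to bound, uniformly in $F$, the expectation of

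$$\mathcal L=\sum_{x\in F}(\hat\lambda_x\bar y_x-\theta_x)^2,$$

where $\hat\lambda$ now denotes the restricted weights. In the proofs of Propositions 1 and 2, sums run over $F$ unless indicated otherwise, and the index $x$ is omitted.

By the min–max formula [Robertson, Wright and Dykstra (1988), Sections 1.3–1.4], $\hat\lambda=(1-g)_+$, where $g$ is the non-decreasing least squares fit to $\tau v/\bar y^2$ with weights $\bar y^2$. This fit satisfies $\sum(\tau v-g\bar y^2)f\le0$ for every non-decreasing $f$. Moreover, $\sum(\tau v-g\bar y^2)f=0$ whenever $f$ is a function of $g$. Consequently,

$$\sum\hat\lambda(1-\hat\lambda)\bar y^2=\sum\hat\lambda\tau v,\qquad\sum\lambda(1-\hat\lambda)\bar y^2\le\sum\lambda\tau v\quad(\lambda\in\Lambda). \tag{6.1}$$

The same two facts show that $\hat\lambda$ minimizes over $\Lambda$ the criterion

$$J_\tau(\lambda)=\sum\{(1-\lambda)^2\bar y^2+2\lambda\tau v-e^2\}.$$

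Indeed, replacing $\tau v$ by $g\bar y^2$ does not increase $J_\tau(\lambda)$ and leaves $J_\tau(\hat\lambda)$ unchanged. The modified sum is minimized termwise by $\hat\lambda$.

We use the two identities

$$(\lambda\bar y-\theta)^2=(1-\lambda)\theta^2+\lambda e^2-\lambda(1-\lambda)\bar y^2=(1-\lambda)^2\bar y^2-e^2+2\lambda e^2-2(1-\lambda)\theta e .$$

Together with (6.1), they give

$$\mathcal L=I_\tau(\hat\lambda),\qquad\text{where}\quad I_\tau(\lambda)=\sum\{(1-\lambda)\theta^2+\lambda(e^2-\tau v)\}, \tag{6.2}$$

$$\mathcal L=J_\tau(\hat\lambda)+2\sum\hat\lambda(e^2-\tau v)-2\sum(1-\hat\lambda)\theta e . \tag{6.3}$$

**Proof of Proposition 1(i).** For later use we first allow general factors $\tau_x$. Subtracting $u$ times (6.2) from (6.3) gives

$$(1-u)\mathcal L=J_\tau(\hat\lambda)+(2-u)\sum\hat\lambda(e^2-\tau v)-\sum(1-\hat\lambda)(2\theta e+u\theta^2).$$

Set

$$X=\tfrac12u(2-u)\xi^2+\log(1-u),\qquad X'=-\frac{u\theta\xi}{\sqrt v}-\frac{u^2\theta^2}{2v}.$$

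Then $\mathbf E\exp X=\mathbf E\exp X'=1$, and

$$(1-u)\mathcal L=J_\tau(\hat\lambda)+\frac2u\sum v\{\hat\lambda(X-u^2)+(1-\hat\lambda)X'\}-\sum\hat\lambda v\Big\{(2-u)\tau-2u+\frac2u\log(1-u)\Big\}.$$

Put $\tau^*=(1+u)/(1-u)$. The inequality $-\log(1-u)\le u(2-u)/(2(1-u))$ shows that the last brace is at least $(2-u)(\tau-\tau^*)$. Since $\kappa(t)=u^2$, Lemma 2 of the Appendix yields

$$(1-u)\mathbf E\mathcal L+(2-u)\mathbf E\sum\hat\lambda(\tau-\tau^*)v\le\inf_{\lambda\in\Lambda}\mathbf EJ_\tau(\lambda)+4K_t/u. \tag{6.4}$$

Now let $\tau$ be constant. We have

$$\mathbf EJ_\tau(\lambda)=\sum\{(1-\lambda)^2\theta^2+(\lambda^2+2(\tau-1)\lambda)v\}.$$

For $\lambda\in\Lambda$, the weights $\lambda'=(1-\tau(1-\lambda))_+$ belong to $\Lambda$. They satisfy $1-\lambda'\le\tau(1-\lambda)$ and $\lambda'^2+2(\tau-1)\lambda'\le\tau^2\lambda^2$. Hence

$$\inf_{\lambda\in\Lambda}\mathbf EJ_\tau(\lambda)\le\tau^2R. \tag{6.5}$$

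Take $\tau=\tau^*$ in (6.4) and (6.5). □

**Proof of Proposition 1(ii).** We bound the two terms of (6.2) separately.

For general factors put $m=(1+\sup_x\sqrt{\tau_x})^2$. For fixed $\lambda\in\Lambda$, the triangle inequality and (6.1) give

$$\Big(\sum\lambda(1-\hat\lambda)\theta^2\Big)^{1/2}\le\Big(\sum\lambda\tau v\Big)^{1/2}+\Big(\sum\lambda e^2\Big)^{1/2}.$$

Therefore $\mathbf E\sum(1-\hat\lambda)\theta^2\le\sum(1-\lambda)\theta^2+m\sum\lambda v$.

Apply this to $\lambda'=(1-(1+m)(1-\lambda)^2)_+\in\Lambda$. We have $1-\lambda'\le(1+m)(1-\lambda)^2$. Also $m\lambda'\le(1+m)\lambda^2$, because $m(1-\lambda)^2+\lambda^2\ge m/(1+m)$. Thus

$$\mathbf E\sum(1-\hat\lambda)\theta^2\le(1+m)R. \tag{6.6}$$

Next let $Z_\tau=\sup_D\sum_{x\in D}(e_x^2-\tau_xv_x)$, the supremum being over all down-sets of $\Gamma$. On $F$, every $\lambda\in\Lambda$ is an average of indicators of down-sets. Hence $\sum\lambda(e^2-\tau v)\le Z_\tau$.

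Suppose that $\tau>1$ is constant and $\tau-1-\log\tau\ge2\kappa(t)$. Take $X=\frac12(1-1/\tau)\xi^2-\frac12\log\tau$ and $X'=0$. Then $\mathbf E\exp X=1$ and

$$v(X-\kappa(t))\ge\frac{\tau-1}{2\tau}(e^2-\tau v).$$

By Lemma 2 and monotone convergence,

$$\mathbf EZ_\tau\le4\tau K_t/(\tau-1). \tag{6.7}$$

The value $\tau=(1+\sqrt{2\kappa(t)})^2$ meets the condition. Combine (6.2), (6.6) and (6.7). □

**Proof of Proposition 2.** *Choice of the penalty.* Since $h=0$, (6.7) shows that $Z^{(j)}=Z_{1+1/j}$ is integrable for every $j\ge1$. Choose $0=M_1<M_2<\dots\to\infty$ such that $\mathbf E(Z^{(j)}-M_j/j)_+\le2^{-j}$ for $j\ge2$. Put

$$\tau_x=1+2/j\qquad\text{if }M_j\le V({\downarrow}x)<M_{j+1}.$$

If $M_j\le V(D)<M_{j+1}$, then $\tau_x\ge1+2/j$ on $D$. It follows that $Z_\tau\le\sum_j(Z^{(j)}-M_j/j)_+$, so $\mathbf EZ_\tau<\infty$.

Since $B_1(\emptyset)<\infty$ and $\inf v_x>0$, each set $\{x:V({\downarrow}x)\le M\}$ is finite. So for any $\eta>0$, only finitely many $\tau_x$ exceed $1+\eta$.

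*Bound on the risk.* Fix $0<\eta<1/2$ and write

$$\hat\lambda=(1-\eta)\lambda^{(1)}+\eta\lambda^{(2)},\qquad\lambda^{(1)}=\frac{(\hat\lambda-\eta)_+}{1-\eta},\qquad\lambda^{(2)}=\min(\hat\lambda/\eta,1).$$

Since $I_\tau$ is affine, $\mathcal L=(1-\eta)I_\tau(\lambda^{(1)})+\eta I_\tau(\lambda^{(2)})$. The weights $\lambda^{(2)}$ are monotone and dominate $\hat\lambda$. By (6.6) with $\tau_x\le3$,

$$\mathbf EI_\tau(\lambda^{(2)})\le9R+\mathbf EZ_\tau .$$

The weights $\lambda^{(1)}$ are those of (3.1) for the factors $\tau'=\tau/(1-\eta)$. If $\mathcal L'$ is their loss, (6.2) gives

$$I_\tau(\lambda^{(1)})=\mathcal L'+\eta\sum\lambda^{(1)}\tau'v.$$

Take $u=\eta/5$ and $t=u^2/3$. Then $\tau^*\le1+\eta/2\le(1-\eta/2)\tau'_x$, and so $(2-u)(\tau'_x-\tau^*)\ge(1-u)\eta\tau'_x$. Applying (6.4) to $\tau'$ yields

$$(1-u)\,\mathbf EI_\tau(\lambda^{(1)})\le\inf_\lambda\mathbf EJ_{\tau'}(\lambda)+4K_t/u .$$

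Outside a finite set, $\tau_x'\le1+2\eta$. By (6.5) the right side is therefore at most $(1+2\eta)^2R+C_\eta$. Collecting the terms, we obtain $\mathbf E\mathcal L\le(1+15\eta)R+C'_\eta$. □

**Proof of Proposition 3.** We use sparse two-point priors, as in Donoho and Johnstone (1994), with parameters depending on $k_D(x)$.

Fix a down-set $D$ and a finite set $E\subset\Gamma\setminus D$, and write $k_x=k_D(x)$. Give $\theta$ independent coordinates as follows:

- On $D$, $\theta_x\sim N(0,Mv_x)$.
- On $E$, $\theta_x=\sqrt{m_xv_x}$ with probability $p_x=\gamma_x/(1+\gamma_x)$, and $\theta_x=0$ otherwise.
- Elsewhere, $\theta_x=0$.

The Bayes risk is the sum of the expected posterior variances. It equals

$$\frac{M}{M+1}V(D)+\sum_{x\in E}v_xp_xm_x\,\mathbf E\frac1{1+\gamma_x\zeta_x},\qquad\zeta_x=\exp(m_x/2+\sqrt{m_x}\,\xi_x).$$

To bound the oracle risk, let $\lambda$ be the pointwise maximum of $\mathbf 1_D$ and of the functions $\frac{m_x}{m_x+k_x}\mathbf 1_{{\downarrow}x}$, over those $x\in E$ with $\theta_x\ne0$. Then $\lambda\in\Lambda$, and

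$$R_1(\theta)\le V(D)+\sum_{x\in E:\ \theta_x\ne0}v_x\frac{m_xk_x}{m_x+k_x}.$$

Integrate (2.1) against the prior and let $M\to\infty$. This gives

$$\sum_{x\in E}v_xG_x\le(L-1)V(D)+K,\qquad G_x=p_xm_x\Big\{\mathbf E\frac1{1+\gamma_x\zeta_x}-\frac{Lk_x}{m_x+k_x}\Big\}. \tag{6.8}$$

In both cases below $G_x>0$, so we may let $E\uparrow\Gamma\setminus D$. We omit the index $x$.

(i) Put $\delta=L-1$, $m=\delta k+L$ and $\gamma=e^{-m}/(2k+1)$. Since $\mathbf E\zeta=e^m$, Jensen's inequality shows that the brace in (6.8) is at least

$$\frac{2k+1}{2k+2}-\frac k{k+1}=\frac1{2k+2}.$$

Also $p\ge e^{-m}/(2k+2)$ and $m\ge1$. Using $z^2\le e^z$ for $z\ge0$, we obtain for $t>\delta$

$$G\ge\frac{e^{-2}e^{-\delta k}}{16k^2}\ge\frac{(t-\delta)^2}{16e^2}\,e^{-tk}.$$

Hence $B_t(D)\le16e^2(t-\delta)^{-2}(\delta V(D)+K)$. For $t=6\delta^{1/3}$ we have $t-\delta\ge5\delta^{1/3}$, and the coefficient of $V(D)$ is less than $t$. Thus $K_t<\infty$.

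(ii) Put $s=\sqrt{2\log(2L+2)/L}\le1$, $m=Lk$ and $\gamma=e^{-(1/2+s)m}$. Then

$$\mathbf E\frac{\gamma\zeta}{1+\gamma\zeta}\le\mathbf E(\gamma\zeta)^s=e^{-s^2m/2}\le\frac1{2L+2}.$$

So the brace in (6.8) is at least $1/(2L+2)$, and $G\ge\gamma L/(4L+4)\ge\gamma/5$.

With $t_0=(1/2+s)L$ this gives $B_{t_0}(D)\le5(LV(D)+K)$. Consequently $B_{t_0+3}(D)\le LV(D)/2+K$, and $h\le t_0+3$. □

**Proof of Remark 1.** Let $\theta=0$, $\tau\equiv1$, $F=\{1,\dots,N\}$ and $W=\sum_{k\le N}e_k^2$. Equations (6.2) and (6.3) give $\mathcal L=-J_1(\hat\lambda)$. Comparing with constant weights,

$$\mathcal L\ge(W-V(F))_+^2/W.$$

By the central limit theorem, $W-V(F)$ is asymptotically normal, with variance of order $N^{4\beta+1}$. Also $W/V(F)\to1$ in probability, and $V(F)\asymp N^{2\beta+1}$. Fatou's lemma gives $\mathbf E\mathcal L\ge cN^{2\beta}$ for large $N$. □

## Appendix

The next lemma converts the isoperimetric inequality into a maximal inequality. Assigning code lengths to models is standard in model selection [Birgé and Massart (2001)]. The change of exponent from one step to the next resembles the treatment of the generalized random energy model of Derrida (1985).

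**Lemma 2.** *Let $t>h$ and let $F$ be a down-set. Let $(X_x,X_x')$, $x\in F$, be independent pairs of integrable random variables with $\mathbf E\exp X_x\le1$ and $\mathbf E\exp X'_x\le1$. Then*

$$\mathbf E\sup_{\lambda\in\Lambda}\sum_{x\in F}v_x\big\{\lambda_x(X_x-\kappa(t))+(1-\lambda_x)X_x'\big\}\le2K_t .$$

*Proof.* The sum is affine in $\lambda$, so it suffices to consider indicators of down-sets $D\subset F$.

By (A2) we can list $F$ as $x_1,\dots,x_n$ so that $v_i=v_{x_i}$ is non-increasing and every element precedes all those below it. Put $D_i={\downarrow}(D\cap\{x_1,\dots,x_i\})$, with $D_0=\emptyset$. The set $D_i$ determines $D\cap\{x_1,\dots,x_i\}$, and $D_n=D$.

*A code for down-sets.* Let $s$ attain the minimum in the definition of $\kappa(t)$. If $x_i\in D_{i-1}$, put $q_i=1$. Otherwise put

$$w_i=e^{-(t+s)k_{D_{i-1}}(x_i)},\qquad q_i=\begin{cases}w_i/(1+w_i),&x_i\in D,\\ 1/(1+w_i),&x_i\notin D.\end{cases}$$

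Define $\ell(D)=-\sum_iv_i\log q_i$.

The elements $x_i\in D\setminus D_{i-1}$ are exactly the maximal elements of $D$. They form an antichain $S$, and the corresponding sets ${\downarrow}x_i\setminus D_{i-1}$ partition $D$. Therefore

$$\ell(D)=(t+s)V(D)+\sum_{i:\ x_i\notin D_{i-1}}v_i\log(1+w_i).$$

For $x_i\in S$ we have $w_i\le e^{-t-s}$. For $x_i\notin D$ we have $k_{D_{i-1}}(x_i)\ge k_D(x_i)$. By (2.3) and (2.4),

$$\ell(D)\le(t+s)V(D)+e^{-s}\{e^{-t}V(S)+B_t(D)\}\le\kappa(t)V(D)+2K_t. \tag{A.1}$$

*A recursion.* Let $U_i(D)$ equal $X_{x_i}$ if $x_i\in D$ and $X'_{x_i}$ otherwise. For each possible value $E$ of $D_{i-1}$ put

$$W_i(E)=\max_{D:\ D_{i-1}=E}\ \sum_{j\ge i}v_j\{U_j(D)+\log q_j\},\qquad W_{n+1}=0 .$$

We show by backward induction that $\mathbf E\exp(W_i(E)/v_i)\le1$.

Given $E$, there are at most two choices at step $i$, and their values of $q_i$ sum to one. Each choice determines $E'=D_i$, and $W_{i+1}(E')$ is independent of $(X_{x_i},X'_{x_i})$. Bounding the maximum of the exponentials by their sum gives

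$$\mathbf E\exp(W_i(E)/v_i)\le\sum_{E'}q_i\,\mathbf E\exp(W_{i+1}(E')/v_i).$$

For $i=n$ each expectation on the right equals one. For $i<n$ it is at most one, by the induction hypothesis, the inequality $v_{i+1}\le v_i$ and Jensen's inequality. This proves the claim.

Another application of Jensen's inequality gives $\mathbf EW_1(\emptyset)\le0$. Together with (A.1), this proves the lemma. □

**Lemma 3.** *Let $\varepsilon=1$, $1\le L<\Pi$ and $K>0$. There is a finite set $\Xi$ of finitely supported vectors such that every estimator violates the inequality in (2.1) at some $\theta\in\Xi$.*

*Proof.* Since $b$ is bounded, all the measures $\mathbf P_\theta$, $\theta\in\ell_2$, are equivalent. For finitely supported $\theta$, let $\mathcal C_\theta$ be the set of estimators in $L_2(\mathbf P_0;\ell_2)$ that satisfy the inequality both at $0$ and at $\theta$. This set is bounded and convex, and it is closed by Fatou's lemma. Hence it is weakly compact.

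If the lemma were false, the sets $\mathcal C_\theta$ would have the finite intersection property. Some estimator would then belong to all of them.

Take any $\theta\in\ell_2$ and its truncations $\theta^n$ to an increasing sequence of down-sets exhausting $\Gamma$. The likelihood ratios $d\mathbf P_{\theta^n}/d\mathbf P_0$ converge almost surely to $d\mathbf P_\theta/d\mathbf P_0$, and $R_1(\theta^n)\le R_1(\theta)$. By Fatou's lemma the estimator satisfies the inequality at $\theta$ as well. This contradicts $L<\Pi$. □
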